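\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Py}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ltlf}{\textsc{LTL}_f}
\newcommand{\Tm}{T_{\max}}
\allowdisplaybreaks

\title{Tight Memory Bounds for Partially Observable Markov Decision Processes with Finite Linear Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that carries out a temporal logic task under partial observation must keep track of both its environment and its progress. We determine how much memory this takes in the worst case. Consider a time-invariant partially observable Markov decision process (POMDP) with rewards in $[0,1]$ and a feasible chance constraint in finite linear temporal logic ($\ltlf$). Suppose that its product with the task automaton has $n$ hidden states, its expected stopping time is below $\Tm$, and at most $B\le\infty$ observations per run carry information about the hidden state. We prove that
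$$\Theta\big(n^2\log\log \Tm+n\log\min\{B+1,\Tm\}+n\log\tfrac1\epsilon\big)$$
bits are necessary and sufficient to meet the constraint within $\epsilon$ and to earn, up to an additive $\epsilon$, a $1-\epsilon$ fraction of the optimal reward. This holds for large $n$, $\log\Tm\ge n^2$ and $\epsilon\le10^{-4}$. Fully observed state variables are not counted as memory. The controller is computed by one linear program, in time polynomial in the input size and the bound on its number of states. Under the Exponential Time Hypothesis, the resulting factor $(\log\Tm)^{\Theta(n^2)}$ in the running time is also necessary.
\end{abstract}

\section{Introduction}

Partially Observable Markov Decision Processes (POMDPs) describe agents that act on incomplete information. When the task has a temporal structure, it is convenient to state it in finite linear temporal logic ($\ltlf$) \cite{dv} and to use rewards for the remaining preferences. Kalagarla et al.\ \cite{source,followup} formulated the resulting problem: maximize the reward collected until a random stopping time, subject to satisfying a formula with probability at least $1-\delta$. They form the product of the POMDP with an automaton for the formula and reduce the constrained problem to a sequence of unconstrained ones.

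That reduction leaves the size of the belief space to the unconstrained solver. The number of reachable beliefs is exponential in the horizon, and the horizon must be long if the task is to be completed before the process stops. It is therefore natural to ask how many beliefs an agent really has to distinguish.

For $n$ hidden states and a horizon of order $\Tm$, uniform belief grids \cite{lovejoy} give an answer of $(\Tm/\epsilon)^{O(n)}$. Other guarantees rely on additional structure, such as a small covering number \cite{hsu}, informative sensors \cite{gmr}, ergodicity \cite{ergodic} or posterior determinism \cite{postdet}. Limits of finite-memory control have also been studied recently in \cite{kutay}. With no such structure and no bound on the horizon, approximation is undecidable even for an agent that observes nothing \cite{cl,mhc}.

In this paper, we answer the question up to a constant factor in the number of bits, for arbitrary time-invariant dynamics. The answer separates two resources that the horizon usually conflates. Informative observations are expensive: the number of controller states grows polynomially with their number. Elapsed time is exponentially cheaper: it costs only a power of $\log\Tm$. However, that power is quadratic in $n$, although the belief simplex has dimension $n-1$. Our contributions are as follows:
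\begin{enumerate}
\item We give a randomized rule that rounds a belief while keeping the mass of \emph{every subset} of states within its own short interval. Between informative observations, the rounded belief stays within a small relative error of the true one with high probability, even if actions are chosen in response to the rounding.

\item Using this rule, we solve the $\ltlf$-constrained problem with one linear program. The errors in the reward and in the probability of violating the formula are relative, apart from an additive term of the user's choice (Theorem~\ref{upper}).

\item For large $n$, $\log\Tm\ge n^2$ and $\epsilon\le10^{-4}$, we prove matching unconditional lower bounds on memory. They use only geometric stopping and a reachability formula (Theorem~\ref{lower}).

\item Under the Exponential Time Hypothesis (ETH), we show that the quadratic exponent is also necessary for the running time of algorithms that are polynomial in the model size (Theorem~\ref{eth}).
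\end{enumerate}

Several ideas come from the study of small-space computation. Storing a slowly changing quantity through rare random jumps goes back to Morris \cite{morris}, and the cost of accumulating weak evidence to Hellman and Cover \cite{hc}. Brody and Verbin \cite{bv} and Steinberger \cite{steinberger} showed that bounded-width branching programs amplify a bias by at most a polylogarithmic factor. Lemmas~\ref{variation} and~\ref{sensitivity} are relative-error forms of that fact, and martingales with boundedly many values were studied earlier by Sonin \cite{sonin}. Our lower bounds use AND--OR amplification \cite{valiant,bv} and, for the term in $B$, adapt the argument of Braverman, Garg and Woodruff \cite{bgw}. Our own ingredients are the rounding rule with its analysis and the construction that forces a quadratic exponent.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Distributions on $[n]$ are row vectors, $x(E)=\sum_{j\in E}x(j)$, and $\Delta_\beta$ is the set of distributions whose entries are all at least $\beta$. The all-ones column vector is $\one$, and $\one_E$ is an indicator. The base of $\log$ is two.

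\subsection{Labeled POMDPs}

\paragraph{Model}
A labeled POMDP $\mathscr M$ has finite sets of states $S$, actions $A$ and observations $O$, a labeling $L:S\to2^{AP}$ by atomic propositions, and a reward $r:S\times A\to[0,1]$. As in mixed-observability models \cite{ong}, we write $S=V\times W$, where $v\in V$ is visible and $w\in W$ is hidden. One may always take $|V|=1$. The initial visible state is fixed and the initial hidden state has a given distribution.

Suppose that action $a$ is taken in state $(v,w)$ at time $t$. With probability $\kappa(v,w,a)$ the run stops, and $T=t$. With probability $P(v,w,a;o,w')$ it continues, the hidden state becomes $w'$, and the agent observes $o$. The observation includes the next visible state. All data are rational and independent of time. Geometric stopping is the case $\kappa\equiv1-\gamma$.

\paragraph{Sensing Steps}
Let $P(v,w,a;o)=\sum_{w'}P(v,w,a;o,w')$. We call the pair $(v,a)$ \emph{silent} if
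\begin{equation}\label{silent}
\sum_{o}\max_w P(v,w,a;o)\le1,
\end{equation}
and \emph{sensing} otherwise. In particular, a pair is silent if the law of the observation, given that the run continues, does not depend on $w$. During a silent step, the hidden state may still evolve arbitrarily.

The \emph{visible graph} has an edge labeled $a$ from $v$ to $v'$ if this move is possible from some hidden state. The model has \emph{sensing budget} $B\in\{0,1,\dots,\infty\}$ if every path from the initial visible state uses at most $B$ sensing pairs. Every model has budget $\infty$. A finite budget can be enforced by a counter in $V$.

\paragraph{Policies and Controllers}
A policy $\mu$ maps histories of actions and observations to distributions on $A$. This covers the mixed policies of \cite{source}. Its reward is $\mathcal R(\mu)=\E_\mu\sum_{t=0}^Tr(S_t,A_t)$.

A \emph{controller with $N$ states} is a policy with a memory $x$ that takes $N$ values. It draws the action from a distribution that depends on $(v,x)$, and the next memory value from a distribution that depends on $(v,x,a,o)$. It uses $\log N$ bits.

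\begin{assumption}\label{stop}
There is a known integer $\Tm\ge2$ such that $\E_\mu[T]<\Tm$ for every policy $\mu$, started from any reachable state.
\end{assumption}
Up to the value of $\Tm$, this is the assumption of \cite{source}, which bounds $\E_\mu[T]$ from the initial distribution. It holds for geometric stopping with $\gamma=1-1/\Tm$.

\subsection{Specifications and Automata}

An $\ltlf$ formula $\varphi$ is interpreted on the word $L(S_0)\cdots L(S_T)$, and $\Py_\mu(\varphi)$ is the probability that this word satisfies it. For example, $\mathbf F\,\mathit{goal}$ requires some letter to contain $\mathit{goal}$. Every formula has an equivalent deterministic finite automaton (DFA) \cite{dv}, which we take as part of the input. It has states $Q$, initial state $q_0$, transition function $\mathsf d$ and accepting set $F$.

\section{Problem Formulation and Solution Strategy}

We study the problem posed in \cite{source}:
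\begin{equation}\tag{P1}\label{P1}
\mathcal R^*=\sup_\mu\ \mathcal R(\mu)\quad\text{s.t.}\quad\Py_\mu(\varphi)\ge1-\delta .
\end{equation}
A policy is an \emph{$\epsilon$-solution} if
$$\mathcal R(\mu)\ge(1-\epsilon)\mathcal R^*-\epsilon\quad\text{and}\quad\Py_\mu(\varphi)\ge1-\delta-\epsilon .$$
The number of \emph{hidden product states} of an instance is $|W||Q|+1$, where the extra state records that the run has stopped. Consider all feasible instances that have at most $n$ hidden product states, have budget $B$ and satisfy Assumption~\ref{stop}. Let $\mathrm{Mem}(n,\Tm,B,\epsilon)$ be the least number of bits with which each of them has a controller that is an $\epsilon$-solution.

\begin{theorem}[Memory required by Problem \eqref{P1}]\label{main}
There is a constant $n_0$ such that, for all $n\ge n_0$, $\log\Tm\ge n^2$, $0\le B\le\infty$ and $0<\epsilon\le10^{-4}$,
\begin{multline*}
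\mathrm{Mem}(n,\Tm,B,\epsilon)=\Theta\big(n^2\log\log\Tm\\
+n\log\min\{B+1,\Tm\}+n\log(1/\epsilon)\big).
\end{multline*}
The implied constants are absolute.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, apply Theorem~\ref{upper} with both accuracy parameters of order $\epsilon$ and at most $\epsilon/2$. This gives the stated terms and an extra $O(n^2\log\log(1/\epsilon))$. If $1/\epsilon\le\Tm$, the first term absorbs it. Otherwise $n^2\le\log(1/\epsilon)$, and the last term absorbs it.
\end{proof}

\subsection{Constrained Product POMDP}\label{product}

We use the product construction of \cite{source}, with stopping represented by a hidden sink $\bot$. Identify $(W\times Q)\cup\{\bot\}$ with $[n]$. Add an observation $o_\bot$ that leads to a new absorbing visible state, in which only $o_\bot$ is observed and the hidden state does not change. For the original visible states, define $n\times n$ matrices by
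$$P^\times_{v,a,o}\big((w,q),(w',\mathsf d(q,L(v,w)))\big)=P(v,w,a;o,w'),$$
and complete them as follows. Unspecified entries are zero.
\begin{itemize}
\item If $(v,a)$ is silent, let $p(o)=\max_wP(v,w,a;o)$ and $p(o_\bot)=1-\sum_{o\in O}p(o)$. For each $o$, including $o_\bot$, fill column $\bot$ so that all rows of $P^\times_{v,a,o}$ sum to $p(o)$.
\item If $(v,a)$ is sensing, then $(w,q)$ moves to $\bot$ and emits $o_\bot$ with probability $\kappa(v,w,a)$. State $\bot$ does so with probability one.
\end{itemize}
Until it enters $\bot$, this process has the law of the original run together with its DFA state. At a silent step, each $P^\times_{v,a,o}$ is a scalar multiple of a stochastic matrix. Define the cost
$$c(v,(w,q),a)=\kappa(v,w,a)\,\one_{\{\mathsf d(q,L(v,w))\notin F\}},$$
and let $r$ and $c$ vanish in $\bot$ and in the new visible state. Since $T$ is finite almost surely, the expected totals of $r$ and $c$ are $\mathcal R(\mu)$ and $\Py_\mu(\neg\varphi)$.

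\section{A Randomized Rounding Approach for Solving the Constrained POMDP}\label{approach}

The obstacle to a coarse belief grid is that different parts of a belief move at different speeds. The distribution within a group of states may change at every step, while the total mass of the group hardly changes at all. Rounding the former must not disturb the latter, and the groups depend on future actions. We therefore protect all subsets at once.

Fix $\beta\in(0,1/n]$ and $\eta\in(0,1)$, and define the levels $g_k=\beta(1+\eta)^k$ for $k\ge0$. For $z\ge\beta$, let $I(z)=[g_k,g_{k+1}]$, where $g_k\le z<g_{k+1}$. The \emph{cell} of $y\in\Delta_\beta$ is the polytope
$$C(y)=\{x\in\Delta_\beta:\ x(E)\in I(y(E))\ \text{for all }\emptyset\ne E\subseteq[n]\}.$$
Let $\mathcal G$ be the set of points of $\Delta_\beta$ that are uniquely determined by $x\one=1$ and $n-1$ equations of the form $x(E)=g_k$. It contains all vertices of all cells, and
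\begin{equation}\label{gridsize}
|\mathcal G|\le\big(2^n(1+2\eta^{-1}\ln(1/\beta))\big)^{n-1}.
\end{equation}
The operation $\textsc{round}(y)$ writes $y$ as a convex combination of points of $\mathcal G\cap C(y)$ and samples one of them. Its output $x$ has mean $y$ and satisfies $|x(E)-y(E)|\le\eta\,y(E)$ for every $E$.

To analyze this operation over $H$ steps, set
\begin{equation}\label{gamma}
K=\lceil\log(2nH^n/\beta)\rceil,\qquad\Gamma=3(4nK)^n .
\end{equation}

\begin{lemma}\label{variation}
Let $X_0,\dots,X_h$, with $h\le H$, be a possibly time-inhomogeneous Markov chain on $[n]$. Let $Y_t=f_t(X_t)$ be a martingale in its filtration with $0\le Y_t\le(2/\beta)\E Y_0$. Then
$$\E\sum_{t<h}|Y_{t+1}-Y_t|\le\Gamma\,\E Y_0 .$$
\end{lemma}
\begin{proof}
See Appendix \ref{variationproof}.
\end{proof}

\begin{lemma}\label{sensitivity}
Let $b,\tilde b$ be distributions and let $M_t,\tilde M_t$ be stochastic matrices. Suppose that, entrywise, $M_t\ge\beta$, $|\tilde M_t-M_t|\le\alpha M_t$ and $|\tilde b-b|\le\alpha b$, where $\alpha\le1/2$. Then for $1\le h\le H$ and all $j$,
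$$\left|\ln\frac{(\tilde b\tilde M_0\cdots\tilde M_{h-1})(j)}{(bM_0\cdots M_{h-1})(j)}\right|\le4\alpha\Gamma .$$
\end{lemma}
\begin{proof}
See Appendix \ref{sensitivityproof}.
\end{proof}

The next lemma is the main step. It allows each matrix to depend on all earlier rounding outcomes. This is essential, since a planner will exploit any favorable rounding error that it can see.

\begin{lemma}[Tracking]\label{tracking}
Let $\epsilon_1,\theta_1\in(0,1)$ and suppose that
\begin{equation}\label{eta}
\eta\le\frac{\zeta^2}{288\,\Gamma\ln(2nH/\theta_1)},\qquad\text{where }\zeta=\frac{\epsilon_1}{16\Gamma}.
\end{equation}
Let the beliefs $x_t\in\Delta_\beta$ and the stochastic matrices $M_t\ge\beta$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $x_{t+1}\in C(x_tM_t)$ and $\E[x_{t+1}\mid\mathcal F_t]=x_tM_t$. Then with probability at least $1-\theta_1$, for all $t\le H$ and all $j$,
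$$\left|\ln\frac{x_t(j)}{(x_0M_0\cdots M_{t-1})(j)}\right|\le\epsilon_1 .$$
\end{lemma}
\begin{proof}
See Appendix \ref{trackingproof}.
\end{proof}

Given rational accuracies $\epsilon,\rho\in(0,1/2]$, we now choose
\begin{gather*}
\theta=\frac{\rho}{12},\quad D=\Big\lceil\frac{16\Tm^2}{\theta}\Big\rceil,\quad H=D\Big\lceil\log\frac D\theta\Big\rceil,\\
\beta=\frac{\theta}{nD^2},\quad\theta_1=\frac{\theta}{DH},\quad\epsilon_1=\frac{\epsilon}{6(\min\{B,H\}+1)},
\end{gather*}
and take $\eta$ to be a power of two that satisfies \eqref{eta} and is within a constant factor of that bound. Let $\Pi=(1-n\beta)\,\mathrm{Id}+\beta\one\one^{\!\top}$ and $\tilde P_{v,a,o}=P^\times_{v,a,o}\Pi$. Let $x_0$ be the initial product belief multiplied by $\Pi$.

The \emph{grid MDP} has states $(v,x)$ with $x\in\mathcal G\cup\{x_0\}$ and discount factor $1-1/D$. Its reward and cost are the expectations of $r$ and $c$ under $x$. Under action $a$, it draws $o$ with probability $x\tilde P_{v,a,o}\one$. It then moves to the visible state contained in $o$ and to
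\begin{equation}\label{update}
x'=\textsc{round}\big(x\tilde P_{v,a,o}/(x\tilde P_{v,a,o}\one)\big).
\end{equation}

\begin{algorithm}[tb]
\caption{Subset-Rounding Algorithm}\label{alg}
\begin{algorithmic}
\STATE Input: POMDP, DFA, $\delta$, $\Tm$, $B$, $\epsilon$, $\rho$
\STATE Build the grid MDP
\STATE Solve the occupancy-measure linear program that maximizes its reward subject to cost at most $\delta'=(1+0.4\epsilon)\delta+4\theta$
\IF{the program is infeasible}
\STATE Report that \eqref{P1} is infeasible
\ELSE
\STATE Extract a stationary policy $\sigma(a\mid v,x)$
\STATE Output the controller that acts by $\sigma$ and updates its memory by \eqref{update}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Consider an instance with $n$ hidden product states and budget $B\le\infty$ that satisfies Assumption~\ref{stop}. Algorithm~\ref{alg} either correctly reports infeasibility or returns a controller $\mu$ with
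$$\mathcal R(\mu)\ge(1-\epsilon)\mathcal R^*-\rho,\qquad\Py_\mu(\neg\varphi)\le(1+\epsilon)\delta+\rho .$$
The controller has at most $N$ states, where
$$\log N=O\Big(n^2\log\big(n\log\tfrac{\Tm}{\rho}\big)+n\log\tfrac{\min\{B+1,\Tm/\rho\}}{\epsilon}\Big).$$
The running time is polynomial in $N$ and the input size.
\end{theorem}
\begin{proof}
See Appendix \ref{upperproof}.
\end{proof}

\begin{remark}
If $\delta>0$, one can call the algorithm with threshold $\delta_1=\delta/(1+2\epsilon)$ and $\rho=\epsilon\delta_1$. Any controller it returns then meets the original constraint exactly, and its reward is compared with the optimum for $\delta_1$. For fixed $n$, $B<\infty$ and $\epsilon$, its size is polynomial in $\log\Tm$ and $\log(1/\delta)$.
\end{remark}

\section{Lower Bounds}\label{lowersec}

All instances in this section have zero reward, the formula $\mathbf F\,\mathit{goal}$ with its two-state DFA, and geometric stopping with $\gamma=1-1/\Tm$. Each instance plays a game and then enters an absorbing state, which is labeled $\mathit{goal}$ if the game was won. Throughout, $k=\lfloor n/20\rfloor$.

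\subsection{Recall Tasks}

The \emph{recall game} has an integer parameter $R\ge2$ and a margin $e\le1/8$. A hidden index $J$ is drawn uniformly from $[k]$.

In the first phase, independent uniform numbers $u_1,\dots,u_k\in\{0,\dots,R-1\}$ are announced one at a time. The visible state does not store them. When $u_J$ is announced, two independent Bernoulli$(u_J/R)$ bits $Z,Z'$ are drawn and kept hidden.

In the second phase, the agent names numbers $\hat u_1,\dots,\hat u_k$ in the same range. When it names $\hat u_J$, the hidden outcome is set to a win with probability
$$\tfrac12+e-\tfrac14(Z-\hat u_J/R)(Z'-\hat u_J/R).$$
The game uses at most $7k$ hidden states and $2k+4$ steps, all of them silent. Given the actions and observations, it is won with probability
\begin{equation}\label{recall}
\frac12+e-\frac1{4kR^2}\sum_{i=1}^k(u_i-\hat u_i)^2 .
\end{equation}
Thus $O(k)$ hidden states test $k\log R$ bits of memory, but the penalty for forgetting is very small.

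\subsection{Amplified Tasks}

A long horizon turns this penalty into a constant. Fix an integer $m\ge4$. A \emph{trial of level $0$} is one game. A \emph{round of level $j$} consists of $m$ trials of level $j-1$ and is won if all of them are won. A \emph{trial of level $j$} is a sequence of rounds of level $j$ and is won if at least one of them is won. After each round, a visible coin ends the trial with probability $1/(2^m-1)$. The \emph{amplified game} is one trial of level $k$.

\begin{lemma}\label{amplify}
Let $k\ge3$, $(m/4)^ke\ge1/4$ and $\Tm\ge8^{mk}$. Suppose that the base game has at most $7k$ hidden states and $2k+4$ steps, and that its observations do not depend on its hidden state. Then the amplified game has budget $0$ and at most $n$ hidden product states. Moreover:
\begin{enumerate}
\item If every base game is won with probability $\frac12+e$ given the past, then $\Py_\mu(\varphi)\ge0.7$.
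\item If every base game is won with probability at most $\frac12-e$ given the past, then $\Py_\mu(\varphi)\le0.25$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{amplifyproof}.
\end{proof}

Each level costs two hidden states and gains a factor of order $m$. Hence each of the $k$ numbers can have $\Omega(k\log m)$ bits. This is the source of the quadratic term.

\subsection{Weak-Signal Tasks}

The \emph{signal game} has a length $\ell$, which is a perfect square. A hidden pair $(J,\varsigma)$ is uniform on $[k]\times\{\pm1\}$. For $\ell$ steps, the agent observes vectors in $\{\pm1\}^k$ whose entries are independent given this pair. Coordinate $J$ has mean $\varsigma/(20\sqrt\ell)$ and the other coordinates have mean zero. Then $J$ is announced, and the agent wins if it guesses $\varsigma$. The game has $2k+2$ hidden states and budget $\ell+1$.

\begin{theorem}\label{lower}
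For the parameter ranges of Theorem~\ref{main}, there is a feasible instance of the form above, with at most $n$ hidden product states and budget $B$, on which every controller that is an $\epsilon$-solution uses
$$\Omega\big(n^2\log\log\Tm+n\log\min\{B+1,\Tm\}+n\log\tfrac1\epsilon\big)$$
bits.
\end{theorem}
\begin{proof}
See Appendix \ref{lowerproof}.
\end{proof}

ETH \cite{ip} states that, for some $s>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{s\nu})$. We write $|\mathscr M|$ for the size of the model in bits.

\begin{theorem}\label{eth}
Assume ETH. There is a constant $c_0>0$ such that, for every sufficiently large fixed $n$, no algorithm with running time
$$O\big(|\mathscr M|^{c_0n}(\log\Tm)^{c_0n^2}\big)$$
distinguishes $\sup_\mu\Py_\mu(\varphi)\ge0.7$ from $\sup_\mu\Py_\mu(\varphi)\le0.25$ on all instances with at most $n$ hidden product states, budget $0$, geometric stopping and $\varphi=\mathbf F\,\mathit{goal}$.
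\end{theorem}
\begin{proof}
See Appendix \ref{ethproof}.
\end{proof}

\section{Conclusions}

We determined, up to a constant factor, the worst-case number of bits needed to solve time-invariant $\ltlf$-constrained POMDPs approximately, for large $n$, $\log\Tm\ge n^2$ and $\epsilon\le10^{-4}$. One belief grid and one linear program attain the bound for every sensing budget.

Three limits should be noted. The reward guarantee is relative, whereas that of \cite{source} is additive. A fixed deadline is covered only by placing a clock in the visible state, which makes the model size linear in the deadline. Finally, we proved that the term in $B$ is necessary for memory, but not for running time.

\appendices

\section{Proof of Lemma \ref{variation}}\label{variationproof}

Let $Y_{\max}=(2/\beta)\E Y_0$. We prove the following claim by induction on $m$. Start the chain in a fixed state at a time $s<h$. Let $E_u$, for $u>s$, be sets of at most $m$ states, with $E_h=\emptyset$. Let $\tau=\min\{u>s:X_u\notin E_u\}$. Then
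\begin{equation}\label{claim}
\E\sum_{u=s}^{\tau-1}|Y_{u+1}-Y_u|\le C_m\E|Y_\tau-Y_s|+e_m,
\end{equation}
where $C_m=(4K)^mm!$ and $e_m=mH^m2^{-K}Y_{\max}$.

For $m=0$ we have $\tau=s+1$, so the claim holds. Let $m\ge1$ and $a_u=\Py(\tau>u)$. If $a_u=0$, we may take $E_u=\emptyset$. Otherwise, choose a state $i_u$ with
$$\Py(X_u=i_u,\ \tau>u)\ge a_u/m .$$
Call $u$ a \emph{mark} if $u<\tau$ and $X_u=i_u$. In particular, $s$ is a mark. For a mark $u$, let $u^+$ be the next mark, or $\tau$ if there is none. The intervals $[u,u^+)$ partition $[s,\tau)$.

The time $u^+$ is the first exit after $u$ from the sets $E_{u'}\setminus\{i_{u'}\}$, which have size at most $m-1$. By the Markov property, the induction hypothesis applies to each interval. Intervals that start at a time with $a_u\le2^{-K}$ contribute at most $H2^{-K}Y_{\max}$ in total. Since $He_{m-1}+H2^{-K}Y_{\max}\le e_m$, it suffices to show, for $0\le l<K$, that
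\begin{equation}\label{phase}
\E\sum_{\text{marks }u\in U_l}|Y_{u^+}-Y_u|\le4m\,\E|Y_\tau-Y_s|,
\end{equation}
where $U_l=\{u:2^{-l-1}<a_u\le2^{-l}\}$.

Suppose that the interval $U_l$ is nonempty, and let $t$ be its first element. Let $X'$ be an independent copy of the chain, conditioned on $\tau'>t$. Then
$$Z_u=|Y_{u\wedge\tau}-Y'_{u\wedge\tau'}|,\qquad u\ge t,$$
is a submartingale in the joint filtration. For $u\in U_l$, let $\mathcal E_u$ and $\mathcal E'_u$ be the events that $u$ is a mark of $X$ and of $X'$, respectively. We have $\Py(\mathcal E'_u)\ge a_u/(ma_t)\ge1/(2m)$. Therefore,
\begin{align*}
\E[\one_{\mathcal E_u}(Z_{u^+}-Z_u)]
&\stackrel a\ge\E[\one_{\mathcal E_u\cap\mathcal E'_u}Z_{u^+}]\\
&\stackrel b\ge\tfrac1{2m}\E[\one_{\mathcal E_u}|Y_{u^+}-Y_u|].
\end{align*}
Inequality $(a)$ uses optional sampling on $\mathcal E_u\setminus\mathcal E'_u$ and the fact that $Z_u=0$ on $\mathcal E_u\cap\mathcal E'_u$. For $(b)$, condition on the whole path of $X$ and on $\mathcal E'_u$. Then $u^+$ is fixed and $Y'_{u^+\wedge\tau'}$ has mean $Y_u$, so Jensen's inequality applies.

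Summed over $u\in U_l$, the increments on the left telescope. They vanish unless $\tau>t$, and their sum is at most the value of $Z$ at the first mark after $U_l$, or at $\tau$ if there is none. By optional sampling, the expected sum is at most
\begin{align*}
\E[\one_{\{\tau>t\}}Z_h]&\le\E[\one_{\{\tau>t\}}|Y_\tau-Y_s|]+a_t\E|Y'_{\tau'}-Y_s|\\
&\le2\,\E|Y_\tau-Y_s|.
\end{align*}
This proves \eqref{phase} and hence \eqref{claim}.

Finally, condition on $X_0$ and take $m=n$, $s=0$ and $E_u=[n]$ for $u<h$. We have $\E|Y_h-Y_0|\le2\E Y_0$, and $e_n\le\E Y_0$ by \eqref{gamma}. The total is at most $(2C_n+1)\E Y_0\le\Gamma\,\E Y_0$.

\section{Proof of Lemma \ref{sensitivity}}\label{sensitivityproof}

For $\lambda\in[0,1]$, consider the chain with initial law $b+\lambda(\tilde b-b)$ and transition matrices $M^\lambda_t=M_t+\lambda(\tilde M_t-M_t)$. Let $b_t$ be its marginals, $f_t=M^\lambda_t\cdots M^\lambda_{h-1}\one_{\{j\}}$ and $\phi(\lambda)=b_h(j)$. Then $\phi\ge\beta/2$, and $f_t(X_t)$ is a martingale in $[0,1]$ with mean $\phi$. The rows of $\tilde M_t-M_t$ sum to zero, so
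\begin{multline*}
\phi'(\lambda)=(\tilde b-b)f_0\\
+\sum_{t,i,i'}b_t(i)(\tilde M_t-M_t)(i,i')\big(f_{t+1}(i')-f_t(i)\big).
\end{multline*}
We have $|\tilde M_t-M_t|\le2\alpha M_t^\lambda$ and $|\tilde b-b|\le2\alpha b_0$. Lemma~\ref{variation} thus gives $|\phi'|\le2\alpha(1+\Gamma)\phi\le4\alpha\Gamma\phi$. Integrating $\phi'/\phi$ over $[0,1]$ proves the lemma.

\section{Proof of Lemma \ref{tracking}}\label{trackingproof}

Each rounding can be viewed as a weak signal about the hidden state. We show that these signals reveal very little about the state at any earlier time. Conditioning on them then changes each transition probability only slightly, so Lemma~\ref{sensitivity} applies.

Let $y_{t+1}=x_tM_t$ and
$$G_t(i,j)=M_t(i,j)\,x_{t+1}(j)/y_{t+1}(j).$$
Then $x_{t+1}=x_tG_t$ and $|G_t-M_t|\le\eta M_t$. For $s\le t$, define
$$q^{s,i}_t=(G_s\cdots G_{t-1}\one)(i),$$
so that $q_s^{s,i}=1$. Let $\tau$ be the first $t\le H$ at which $|q_t^{s,i}-1|>\zeta$ for some $s\le t$ and some $i$. If there is no such time, let $\tau=H$. Each step multiplies $q^{s,i}$ by a factor in $[1-\eta,1+\eta]$, and $\eta\le\zeta\le1/16$. Hence
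\begin{equation}\label{half}
q^{s,i}_\tau\in[1/2,2]\qquad\text{for all }s\le\tau\text{ and all }i.
\end{equation}

\emph{Step 1: a potential.} Fix $s<H$ and $i$, and write $q_t=q_t^{s,i}$. Define $f_s=\one_{\{i\}}/x_s(i)$ and
\begin{equation}\label{back}
f_{t+1}(j)=\sum_{l}\frac{x_t(l)M_t(l,j)}{y_{t+1}(j)}f_t(l).
\end{equation}
The vector $f_{t+1}$ is $\mathcal F_t$-measurable, and its entries lie in $[0,1/\beta]$. By induction, $x_t(j)f_t(j)=(G_s\cdots G_{t-1})(i,j)$. Thus $q_t=x_tf_t=y_{t+1}f_{t+1}$.

Let $\psi=0$ on $[0,\beta]$ and
$$\psi(z)=(z-g_k)(g_{k+1}-z)/g_{k+1}\quad\text{on }[g_k,g_{k+1}].$$
This function is nonnegative and $\eta$-Lipschitz. Define
\begin{align*}
\Psi(x,f)&=\int_0^\infty\psi\big(x(\{j:f(j)>z\})\big)\,dz,\\
d_t&=\Psi(y_{t+1},f_{t+1})-\Psi(x_{t+1},f_{t+1}).
\end{align*}

\emph{Step 2: the potential pays for the rounding noise.} Let $s\le t<\tau$. For $0\le z<\max f_{t+1}$, let $E_z=\{j:f_{t+1}(j)>z\}$ and $\xi_z=x_{t+1}(E_z)-y_{t+1}(E_z)$. Let $\bar g_z$ be the upper endpoint of $I(y_{t+1}(E_z))$. Set $\Xi_t=\int|\xi_z|\,dz$. Since $\int y_{t+1}(E_z)\,dz=q_t$, we have
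\begin{equation}\label{incr}
|q_{t+1}-q_t|\le\Xi_t\le2\eta,\qquad|d_t|\le\eta\,\Xi_t .
\end{equation}
The masses $x_{t+1}(E_z)$ and $y_{t+1}(E_z)$ lie in one interval on which $\psi$ is quadratic, and $\xi_z$ has conditional mean zero. Therefore,
$$\E[d_t\mid\mathcal F_t]=\int\E[\xi_z^2\mid\mathcal F_t]/\bar g_z\,dz .$$
Also $\int\bar g_z\,dz\le(1+\eta)q_t\le2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{var}
\E[\Xi_t^2\mid\mathcal F_t]\le2\,\E[d_t\mid\mathcal F_t].
\end{equation}

\emph{Step 3: the total payment is small on every path.} Fix a realization with $\tau>s$, and let
$$\Theta_t=\sum_{l,j}x_t(l)M_t(l,j)\,|f_{t+1}(j)-f_t(l)|.$$
The weights $x_t(l)M_t(l,j)$ couple $x_t$ with $y_{t+1}$, and $\psi$ is $\eta$-Lipschitz. Hence
$$|\Psi(y_{t+1},f_{t+1})-\Psi(x_t,f_t)|\le\eta\,\Theta_t .$$
Consider the Markov chain that starts at time $\tau$ with law $x_\tau$ and runs backward to time $s$, using the weights in \eqref{back} as transition probabilities. By backward induction, its marginal at time $t$ is $x_t(l)q_\tau^{t,l}$. It uses the edge from $(t+1,j)$ to $(t,l)$ with probability
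$$x_t(l)G_t(l,j)q_\tau^{t+1,j}\ge\tfrac14x_t(l)M_t(l,j),$$
where we used \eqref{half}. Along this chain, $f_t$ is a martingale in $[0,1/\beta]$ with mean $q_\tau\in[1/2,2]$. Lemma~\ref{variation} gives $\sum_{t=s}^{\tau-1}\Theta_t\le8\Gamma$. Since $\Psi\ge0$ and $\Psi(x_s,f_s)\le\eta$, telescoping yields
\begin{equation}\label{total}
\sum_{t=s}^{\tau-1}d_t\le\eta+8\eta\Gamma\le9\eta\Gamma .
\end{equation}

\emph{Step 4: concentration.} Let $\lambda=\zeta/(144\eta\Gamma)$, so that $8\lambda\eta\le1$. Fix a sign and set
$$Z_t=\one_{\{t<\tau\}}\big(\pm\lambda(q_{t+1}-q_t)-8\lambda^2d_t\big).$$
For $t<\tau$, \eqref{incr} gives $|Z_t|\le2\lambda\Xi_t\le1$. We use \eqref{var}, the identity $\E[q_{t+1}\mid\mathcal F_t]=q_t$, and the bound $\exp(z)\le1+z+z^2$ for $|z|\le1$. Together they give $\E[\exp(Z_t)\mid\mathcal F_t]\le1$. By Markov's inequality and \eqref{total},
\begin{align*}
\Py\big(\tau>s,\ \pm(q_\tau-1)>\zeta\big)&\le\exp(-\lambda\zeta+72\lambda^2\eta\Gamma)\\
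&=\exp\Big(-\frac{\zeta^2}{288\eta\Gamma}\Big)\le\frac{\theta_1}{2nH}.
\end{align*}
Take a union bound over $s$, $i$ and the sign. With probability at least $1-\theta_1$, we have $|q_t^{s,i}-1|\le\zeta$ for all $s\le t\le H$ and all $i$.

\emph{Step 5: conclusion.} On this event, fix $1\le t\le H$. For $u<t$, define
$$\tilde b(i)=x_0(i)q_t^{0,i},\qquad\tilde M_u(i,j)=G_u(i,j)\,q_t^{u+1,j}/q_t^{u,i}.$$
Then $\tilde b$ is a distribution, each $\tilde M_u$ is stochastic, and $\tilde b\tilde M_0\cdots\tilde M_{t-1}=x_t$. The entrywise ratios $\tilde M_u/M_u$ and $\tilde b/x_0$ lie between $(1-\zeta)^2/(1+\zeta)$ and $(1+\zeta)^2/(1-\zeta)$, and hence in $[1-4\zeta,1+4\zeta]$. Lemma~\ref{sensitivity} bounds the logarithmic error by $16\zeta\Gamma=\epsilon_1$.

\section{Proof of Theorem \ref{upper}}\label{upperproof}

Let $\sigma$ be any policy of the grid MDP. It may depend on all past actions, observations and grid points. We can run $\sigma$ in the product POMDP by carrying out \eqref{update} with private randomness. Conversely, every POMDP policy is such a $\sigma$, namely one that ignores the grid points.

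For $f\in\{r,c\}$, let $J_f(\sigma)$ be the expected total of $f$ in the product POMDP, and let $\hat J_f(\sigma)$ be the discounted total in the grid MDP. With $\omega=1+0.4\epsilon$, we show that
\begin{equation}\label{compare}
J_f(\sigma)\le\omega\hat J_f(\sigma)+4\theta,\qquad\hat J_f(\sigma)\le\omega J_f(\sigma)+4\theta .
\end{equation}

\emph{Discounting and mixing.} Assumption~\ref{stop} and Markov's inequality give $\Py(T\ge2l\Tm)\le2^{-l}$ for all integers $l\ge0$. Discounting by $1-1/D$ therefore changes $J_f$ by at most
$$\frac1D\sum_tt\,\Py(T\ge t)\le\frac{16\Tm^2}{D}\le\theta .$$
Multiplication by $\Pi$ resets the hidden state uniformly with probability $n\beta$. A reset occurs by time $t$ with probability at most $(t+1)n\beta$. By coupling, the resets change the discounted total by at most $n\beta D^2=\theta$. Let $\tilde J_f$ be the discounted total in the POMDP with matrices $\tilde P$ and initial law $x_0$. We have shown that $|J_f-\tilde J_f|\le2\theta$. Since discounting cannot increase the total, also $\tilde J_f\le J_f+\theta$.

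\emph{Change of measure.} Let $\tilde\Py$ and $\hat\Py$ be the laws under $\sigma$ of this POMDP and of the grid MDP. Consider a history $h_t$ of actions, observations and grid points, with associated matrices $\tilde P_0,\dots,\tilde P_{t-1}$. The probabilities of the actions and of the roundings are the same under both laws. Thus, writing $X_t$ for the hidden state,
$$\tilde\Py(h_t,X_t=j)=\hat\Py(h_t)\,z_t(j),\qquad z_t=\frac{x_0\tilde P_0\cdots\tilde P_{t-1}}{\prod_{u<t}x_u\tilde P_u\one}.$$
The denominator is positive on histories that are possible under either law, because grid points have full support.

Let $\mathrm{err}_t=\max_j|\ln(z_t(j)/x_t(j))|$, so that $\mathrm{err}_0=0$. Multiplying two vectors by the same nonnegative matrix does not increase this distance. Hence a sensing step increases $\mathrm{err}$ by at most $\ln(1+\eta)\le\epsilon_1$.

At a silent step, $M_u=\tilde P_u/(x_u\tilde P_u\one)$ is stochastic, with entries at least $\beta$. For each $s<H$, apply Lemma~\ref{tracking} from time $s$ until the next sensing step. Formally, from that step on we continue an auxiliary process with the matrix $\Pi$. The lemma applies under both laws, since rounding uses fresh randomness. Outside an event of probability $H\theta_1=\theta/D$, every stretch of consecutive silent steps before time $H$ increases $\mathrm{err}$ by at most $\epsilon_1$ in total.

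Before time $H$ there are at most $\min\{B,H\}$ sensing steps and at most $\min\{B,H\}+1$ maximal silent stretches. So for each $t<H$, under either law, $\mathrm{err}_t\le\epsilon/3$ with probability at least $1-\theta/D$. On this event, $z_t$ and $x_t$ agree within a factor $\exp(\epsilon/3)\le\omega$. The exceptional events contribute at most $\theta$ to a discounted total, and so do the times $t\ge H$. Therefore,
$$\tilde J_f\le\omega\hat J_f+2\theta,\qquad\hat J_f\le\omega\tilde J_f+2\theta .$$
Together with the bounds on $\tilde J_f$ above, this gives \eqref{compare}.

\emph{The linear program.} The discounted occupancy measure of every $\sigma$ satisfies the flow equations of the grid MDP. Every nonnegative solution of these equations is realized by a stationary policy \cite{altman}. By \eqref{compare}, each policy that is feasible for \eqref{P1} has $\hat J_c\le\delta'$. A report of infeasibility is therefore correct. Otherwise, the returned controller $\mu$ satisfies
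\begin{align*}
J_c(\mu)&\le\omega\delta'+4\theta\le\omega^2\delta+12\theta,\\
\mathcal R^*&\le\omega\hat J_r(\mu)+4\theta\le\omega^2J_r(\mu)+12\theta .
\end{align*}
Since $\omega^2\le1+\epsilon$ and $12\theta=\rho$, both guarantees follow.

\emph{Size.} We have $\log H=O(\log(\Tm/\rho))$ and $\log\Gamma=O(n\log(n\log(\Tm/\rho)))$. By \eqref{eta}, $\log(1/\eta)=O(\log\Gamma+\log(1/\epsilon_1))$. Substituting in \eqref{gridsize} gives the bound on $N$. The grid is enumerated by solving linear systems, and each convex combination in \textsc{round} is found by a linear program. All these computations have bit size polynomial in $N$ and the input size.

\section{Proof of Lemma \ref{amplify}}\label{amplifyproof}

The visible state stores the position within the current round at each level, together with the visible state of the current base game. Call a round \emph{settled} once one of its trials is lost, and a trial of positive level \emph{settled} once one of its rounds is won.

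While no ongoing round or trial is settled, the hidden state is that of the current base game. When one becomes settled, the hidden state records only its type and level, until the visible state signals its end. Its outcome is then passed to its parent. An unsettled round ends in a win and an unsettled trial ends in a loss. With two states for outcomes, $|W|\le9k+2$, so $2|W|+1\le n$. Observations never depend on the hidden state, so the budget is zero.

For the analysis, we may suppose that every base game is played out with its own hidden variables. We first ignore stopping. If trials of one level are each won with conditional probability $p$, a trial of the next level is won with probability $\Phi(p)$, where
$$\frac{\Phi(p)}{1-\Phi(p)}=\frac{(2^m-1)p^m}{1-p^m}=(2p)^m\,\frac{1-2^{-m}}{1-p^m}.$$
If the conditional probabilities are at most $p$, each round is lost with conditional probability at least $1-p^m$. The trial is then won with probability at most $\Phi(p)$.

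For $0\le z<1/2$, the displayed odds are at least $1+2mz$ when $p=\frac12+z$, and at most $1/(1+2mz)$ when $p=\frac12-z$. In either case,
$$|\Phi(p)-\tfrac12|\ge\frac{mz}{2(1+mz)}\ge\tfrac14\min\{mz,1\}.$$
After $k$ levels, the winning probability is thus at least $3/4$ in the first case of the lemma and at most $1/4$ in the second.

Each level multiplies the expected length by at most $2^m(m+2)\le4^m$. The run therefore stops before the game ends with probability at most $4^{mk}(2k+4)/\Tm\le1/20$. This proves both claims.

\section{Proof of Theorem \ref{lower}}\label{lowerproof}

It suffices to give an instance for each of the three terms.

\emph{The horizon.} Take the recall game with $e=1/(16kR^2)$. An agent with perfect recall wins with probability $\frac12+e$. Now consider a controller with $N\le R^k/2$ states, and condition on everything before the game. The vector $u$ is uniform on $R^k$ values, and $\hat u$ depends on it only through the memory after the first phase. Hence $\Py(\hat u=u)\le N/R^k\le1/2$. By \eqref{recall}, the controller wins with probability at most $\frac12-e$.

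Let $m=\lfloor\log\Tm/(3k)\rfloor$, which is at least $\sqrt{\log\Tm}$. Let $R=\lfloor(m/4)^{k/4}\rfloor$. For large $n$, the hypotheses of Lemma~\ref{amplify} hold. With $\delta=0.3$, the amplified game is feasible, and every $\epsilon$-solution has
$$\log N\ge k\log R-1=\Omega(n^2\log\log\Tm).$$

\emph{The accuracy.} If $\epsilon>1/n^2$, the horizon term dominates. Otherwise, use a single recall game with $R=\lfloor\epsilon^{-1/4}\rfloor$ and $e=1/(16kR^2)$, so that $e>\epsilon$. Let $1-\delta$ be the probability of $\varphi$ under perfect recall. The run survives the game with probability at least $1/2$. A controller with $N\le R^k/2$ states therefore misses the threshold by at least $e$. Hence $\log N=\Omega(n\log(1/\epsilon))$.

\emph{The sensing budget.} We may assume that $\min\{B,\Tm\}$ exceeds a large constant, since otherwise the horizon term dominates. Use the signal game with $\ell=\lfloor\min\{B,\Tm\}^{1/4}\rfloor^2$. Then $\ell+1\le B$, and the run survives the game with probability at least $0.9$.

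Let $\chi_t\in\{\pm1\}^k$ be the signals, $\Sigma_t=\sum_{u\le t}\chi_u$, and let $\hat\varsigma$ be the guess. Let $\E_0$ denote expectation when all signals are unbiased, and set $b=1/(20\sqrt\ell)$. The likelihood ratios are $\Lambda_\pm=\prod_t(1\pm b\chi_t(J))$. The winning probability is
$$\tfrac12+\tfrac14\E_0[\hat\varsigma(\Lambda_+-\Lambda_-)].$$
Expanding the products gives $(\Lambda_+-\Lambda_-)/2=b\Sigma_\ell(J)+\Upsilon$, where
$$\E_0\Upsilon^2\le\sum_{j\ge3}(\ell b^2)^j/j!\le400^{-3}.$$
The winning probability is therefore within $1/16000$ of
$$\tfrac12+\tfrac1{40}\,\E_0[\hat\varsigma\,\Sigma_\ell(J)]/\sqrt\ell .$$
For the majority rule, $\E_0[\hat\varsigma\,\Sigma_\ell(J)]/\sqrt\ell$ tends to $\sqrt{2/\pi}$, so it is at least $0.79$ for large $\ell$. Let $1-\delta$ be the probability of $\varphi$ under this rule. Since $\epsilon\le10^{-4}$, every $\epsilon$-solution has
\begin{equation}\label{corr}
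\E_0[\hat\varsigma\,\Sigma_\ell(J)]\ge0.78\sqrt\ell .
\end{equation}

From here on, we work under the unbiased law and follow the approach of \cite{bgw}. Let $\mathsf m_t$ be the memory after $t$ signals. Define
$$\hat\Sigma_t=\E_0[\Sigma_t\mid\mathsf m_t],\qquad\mathcal L_t=\E_0\|\Sigma_t-\hat\Sigma_t\|_2^2 .$$
The index $J$ is uniform and independent of the signals and of $\mathsf m_\ell$. So \eqref{corr} implies $\E_0\|\hat\Sigma_\ell\|_2^2\ge0.6k\ell$, that is, $\mathcal L_\ell\le0.4k\ell$. For $s<t$, the vector $\Sigma_s-\hat\Sigma_s$ has mean zero given $\mathsf m_s$, $\mathsf m_t$ and the signals after time $s$. Hence
\begin{equation}\label{pyth}
\mathcal L_t-\mathcal L_s=\E_0\|(\Sigma_t-\Sigma_s)-(\hat\Sigma_t-\hat\Sigma_s)\|_2^2 .
\end{equation}
In particular, $\mathcal L_t$ is nondecreasing.

Fix $t\in[\ell/10,\ell]$ and $1\le j\le j^*=\lfloor\log_{100}(\ell/10)\rfloor$. Let $w=100^j$, $s=t-w$, $s'=t-w/100$ and $Y=\Sigma_{s'}-\Sigma_s$. Then $\E_0\|Y\|_2^2=0.99kw$. By \eqref{pyth} and the inequality $\|x+y\|_2^2\le1.1\|x\|_2^2+11\|y\|_2^2$,
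$$\E_0\|Y-(\hat\Sigma_t-\hat\Sigma_s)\|_2^2\le1.1(\mathcal L_t-\mathcal L_s)+0.11kw .$$
Conditional expectation minimizes the mean squared error, so
$$\E_0\big\|\E_0[Y\mid\mathsf m_s,\mathsf m_t]\big\|_2^2\ge0.88kw-1.1(\mathcal L_t-\mathcal L_s).$$

Let $\mathsf I$ and $\mathsf H$ denote mutual information and entropy in nats. We have $\E_0\exp\langle\lambda,Y\rangle\le\exp(w\|\lambda\|_2^2/2)$ for every $\lambda\in\mathbb R^k$. By the variational formula for relative entropy, the left side of the last display is at most $2w\,\mathsf I(Y;\mathsf m_s,\mathsf m_t)$. Moreover, $Y$ is independent of $\mathsf m_s$, and $\mathsf m_t$ is independent of $(Y,\mathsf m_s)$ given $\mathsf m_{s'}$. Therefore,
$$\mathsf I(Y;\mathsf m_s,\mathsf m_t)\le\mathsf H(\mathsf m_t\mid\mathsf m_s)-\mathsf H(\mathsf m_t\mid\mathsf m_{s'}).$$
The right side telescopes over $j$, which gives
$$\ln N\ge\sum_{j=1}^{j^*}\Big(0.44k-0.55\,\frac{\mathcal L_t-\mathcal L_{t-100^j}}{100^j}\Big).$$
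Average over the integers $t\in[\ell/10,\ell]$, of which there are at least $0.9\ell$. Each fraction has average at most $\mathcal L_\ell/(0.9\ell)\le0.45k$. Thus $\ln N\ge0.19kj^*=\Omega(n\log\min\{B+1,\Tm\})$.

\section{Proof of Theorem \ref{eth}}\label{ethproof}

Take a 3-CNF formula with $\nu$ variables and $C=O(\nu^3)$ clauses. Split the variables into $k$ blocks and let $R=2^{\lceil\nu/k\rceil}$, so that $u\in\{0,\dots,R-1\}^k$ encodes an assignment. Modify the recall game in three ways.
\begin{enumerate}
\item The agent chooses $u_1,\dots,u_k$ in the first phase.
\item Between the phases, a uniformly random clause is announced and stored in the visible state.
\item A visible flag records whether $\hat u$ satisfies this clause. If it does not, the game is lost.
\end{enumerate}
Let $e=1/(8CkR^2)$. If the formula is satisfiable, the agent wins with probability $\frac12+e$ by naming a satisfying assignment twice.

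If the formula is unsatisfiable, then $u$ violates the announced clause with probability at least $1/C$. In that case, either $\hat u\ne u$ or the game is lost. By \eqref{recall}, every policy wins with conditional probability at most
$$\tfrac12+e-\frac1{4CkR^2}=\tfrac12-e .$$

Apply Lemma~\ref{amplify} with $m=\lceil4(1/e)^{1/k}\rceil$ and $\Tm=8^{mk}$. The value is at least $0.7$ if the formula is satisfiable and at most $0.25$ otherwise. The model has $R$ actions and $m^k\,\mathrm{poly}(k,C)$ visible states. For fixed $k$ and large $\nu$, its size and construction time are $2^{O(\nu/k)}$, and $\log\Tm=2^{O(\nu/k^2)}$. The constants in these exponents are absolute.

Since $n\le40k$, an algorithm as in the theorem would decide satisfiability in time $2^{O(c_0\nu)}+2^{O(\nu/k)}$. For a small enough constant $c_0$ and large enough $n$, this contradicts ETH.

\end{document}
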